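# Past the mosaic barrier: what exact tests of factor models can and cannot detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mosaic permutation test checks, exactly and nonparametrically, whether $k$ known factor exposures account for the dependence among $p$ asset returns. It has no power when $p<2k$, although violations remain identifiable until $k\approx p-\sqrt{2p}$. Is this a defect of one method, or the price of exactness? We answer this question for almost every exposure matrix and for all tests whose null rejection probability equals the nominal level. If $p\ge 2k+2$, mosaic tests detect every identifiable Gaussian violation using exchangeable pairs of observations. If $k/p\to\kappa\in(1/2,1)$, detecting any such violation requires exchangeable batches of $e^{\Theta(p)}$ observations, and we construct a test attaining this order. With shorter batches, every exact test has power equal to its level, however strong the violation and however many batches are observed. Non-Gaussian missing factors can still be detected with short batches, and we find the optimal rate. It is governed by the cumulant of order $\lceil p/(p-k-1)\rceil$, so the mosaic barrier is the first in a sequence of transitions at $k/p=1/2,\,2/3,\,3/4,\dots$

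## 1 Introduction

### 1.1 Motivation and problem statement

Spector, Barber, Hastie, Kahn and Candès (2024) study the fundamental factor model

$$Y_t=LX_t+\epsilon_t\in\mathbb R^p,\qquad t=1,\dots,T.$$

The exposures $L\in\mathbb R^{p\times k}$ are known, with $1\le k<p$. The factor returns $X_t$ are unobserved and arbitrary, and may depend on the residuals $\epsilon\in\mathbb R^{T\times p}$. Time is divided into $I$ batches of $b$ observations. The null hypothesis, including their local exchangeability assumption, is

$$\mathcal H_0:\ \text{the columns of $\epsilon$ are independent, and each is exchangeable within batches.}$$

Their mosaic test splits the assets into groups and runs a separate regression in each. They remark that it is powerless when $p<2k$, since there are then too few assets for two groups to have nonzero residuals. This paper asks: **can any exact test get past this barrier, and at what cost?**

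A test is a Borel function $\phi:\mathbb R^{T\times p}\to[0,1]$ giving the probability of rejection. We call it *exact* at level $\alpha\in(0,1)$ if $\mathbb E\phi(\mathbf Y)=\alpha$ under every null distribution. (The classical term is *similar*.) Any procedure that ranks a statistic among exchangeable copies becomes exact when ties and the boundary rank are randomized, and this can only increase its power. Our lower bounds therefore cover all such procedures. They do not cover tests that are conservative for other reasons.

### 1.2 A motivating example

Take $p=1000$ assets, with exposures drawn from a distribution with a density. Suppose the model omits one Gaussian factor.

- With $k=499$, a mosaic test with $b=2$ detects the omission with probability tending to one as $I\to\infty$.
- With $k=600$, the covariance of the OLS residuals has $80{,}200$ free entries and the null has only $1000$ variances with which to explain them. The omission is still identifiable. Yet **every exact test has power exactly $\alpha$ for all $b\le 50{,}000$ and all $I$.**

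If the omitted factor is skewed instead, batches of $b=4$ suffice when $k=600$.

### 1.3 Contribution

**1. A criterion for exact detectability.** Theorem 2.2 describes the alternatives against which some exact test has power. The description uses *switches*, which are pairs of lists of factor-neutral portfolios that hold the same multiset of positions in each asset.

**2. An exponential barrier.** Theorem 3.2 shows that the batch size needed for a Gaussian alternative jumps from $2$ to $e^{\Theta(p)}$ as $k/p$ passes $1/2$. Below the barrier, mosaic tests detect every Gaussian alternative that any exact test can.

**3. Optimal rates beyond the barrier.** Let $m=\lceil p/(p-k-1)\rceil$. Theorem 3.3 shows that the weakest missing factor detectable by exact tests has strength $I^{-1/(2m)}$. When $k/p$ stays away from the transition points, this holds for all batch sizes from $2^{m-1}$ to $e^{cp}$.

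The lower bounds come from a geometric result, Theorem 3.1. Two multisets in $\mathbb R^d$ with equal projections on $p$ generic directions have equal moment tensors up to order nearly $p/d$, unless they contain exponentially many points. As an extension, Section 4 halves the number of assets needed when the exposures change at every observation.

### 1.4 Related literature

Lehmann and Stein (1949) showed that similar tests of an invariance hypothesis are permutation tests. Lemma 2.1 is their argument in our setting. Finite-sample tests with linear nuisance parameters were developed by Lei and Bickel (2021), Guan (2024), Wen et al. (2025) and Li et al. (2026), and Spector et al. (2025) extend mosaic tests to panels. We know of no earlier lower bound for all exact tests of $\mathcal H_0$.

The identifiability count for factor models is due to Ledermann (1937), and Drton et al. (2007) study the associated polynomial constraints. The use of differences of log characteristic functions, or of higher cumulants, is classical (Kagan et al., 1973; Bonhomme and Robin, 2009).

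Switches are the *switching components* of discrete tomography. The closest geometric results concern whether a nontrivial switch exists (Matoušek et al., 2008; Dym et al., 2025). The best bound we know is that $O(d\log b\log\log b)$ generic directions determine every multiset of $b$ points (Lester and Sørensen, 2026). When $p/d$ is bounded, this constrains only bounded $b$, and small switches do exist. Polynomial interpolation recovers the moments of order $m$ for every $b$, but needs $p\ge\binom{d+m-1}{m}$. Theorem 3.1 needs only $p\ge(1+\delta)md$ and allows exponentially large $b$.

Our proofs borrow three ideas.

- Splitting off an extremal subspace is a Harder–Narasimhan argument. Crawley-Boevey (1996) gives an asymptotic formula for the relevant spaces of homomorphisms, and Derksen and Makam (2017) and Belmans et al. (2022) give related effective bounds. We need an exponential estimate, which is Lemma A.2(i).
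- Lemma A.3 is a case of the tensor product theorem of Faltings and Wüstholz (1994). We include a proof by the method of Kempf (1978) and Totaro (1996).
- The lower bound on rates adapts Gaussian moment matching (e.g., Wu and Yang, 2020).

### 1.5 Notation

Let $[n]=\{1,\dots,n\}$ and $d=p-k$. The space of factor-neutral portfolios is $V=\ker L^\top$. For a matrix $\xi$, the $t$th row is $\xi_t$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. For a finite signed measure $Q$, let $\hat Q(\xi)=\int e^{\mathrm i\langle\xi,y\rangle}dQ(y)$. "Almost every" refers to Lebesgue measure.

## 2 Which alternatives can an exact test detect?

Lemma 2.1 and Theorem 2.2 allow arbitrary time-varying exposures $L_t$. Let

$$\mathbf V=\{\xi\in\mathbb R^{T\times p}:L_t^\top\xi_t=0\text{ for all }t\}.$$

Let $\mathcal G$ be the group that permutes each column separately within batches. A *switch* is a pair $\xi,\eta\in\mathbf V$ with $\eta=g\xi$ for some $g\in\mathcal G$.

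**Lemma 2.1.** *A test $\phi$ is exact if and only if it is invariant under translations by $\mathbf V^\perp$ and $\sum_{g\in\mathcal G}(\phi(gy)-\alpha)=0$ for every $y$. These conditions already follow from exactness under the nulls in which each asset's residuals are independent over time and identically distributed within batches.*

Thus the power of an exact test depends only on the law of $\epsilon$.

**Theorem 2.2.** *Let $Q$ be a finite signed measure on $\mathbb R^{T\times p}$. Then $\int(\phi-\alpha)\,dQ=0$ for every exact test $\phi$ if and only if $\hat Q(\xi)=\hat Q(\eta)$ for every switch.*

All proofs are in Appendix A.

**Remark.** By Lemma 2.1, assuming i.i.d. residuals does not create new exact tests. It amounts to taking $b=T$. We use dependence of $X_t$ on $\epsilon$ only to force translation invariance. If the two are assumed independent, our results still hold for every test that is a function of the OLS residuals.

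Return now to constant exposures. A *$b$-switch* is a pair $\xi,\eta\in\mathbb R^{b\times p}$ with rows in $V$, such that each column of $\eta$ is a rearrangement of the same column of $\xi$. A switch consists of one $b$-switch per batch. Appending zero rows turns a $b$-switch into one of any larger size.

**Algorithm 1: The switch test.**

**Inputs:** Batches $\mathbf Y^{(1)},\dots,\mathbf Y^{(I)}$, a $b$-switch $(\xi,\eta)$ and a phase $s\in\mathbb R$.

*Step 1:* For each batch $i$, toss a coin whose probability of heads is
$$\tfrac12+\tfrac14\cos(\langle\xi,\mathbf Y^{(i)}\rangle+s)-\tfrac14\cos(\langle\eta,\mathbf Y^{(i)}\rangle+s).$$

*Step 2:* Apply the randomized two-sided level-$\alpha$ binomial test that the coins are fair.

This test is exact. Under $\mathcal H_0$ we may replace $\epsilon$ by $g\epsilon$ with $g$ uniform on $\mathcal G$, and given $\epsilon$ the coins are then independent and fair. If instead the batches of residuals are i.i.d. with law $Q$, the coins have bias

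$$\tfrac14\operatorname{Re}\big[e^{\mathrm is}\big(\hat Q(\xi)-\hat Q(\eta)\big)\big].\tag{2.1}$$

**Example (the cube switch).** The following construction is standard (Bianchi and Longinetti, 1990; Dym et al., 2025). Suppose $d\ge2$, and partition $[p]$ into $m=\lceil p/(d-1)\rceil$ sets of size at most $d-1$. Choose a nonzero $u_l\in V$ vanishing on the $l$th set. The rows of $\xi$ are the sums $\sum_{l\in S}u_l$ over $S\subset[m]$ of even size, and the rows of $\eta$ are those over $S$ of odd size. For an asset in the $l$th set, adding or removing $l$ from $S$ matches the two columns. So this is a $2^{m-1}$-switch.

## 3 The cost of exactness

### 3.1 Main idea

The cube shows that nontrivial exact tests exist well past $p=2k$. However, a Gaussian characteristic function depends on $\xi$ only through $\sum_t\xi_t\xi_t^\top$, and for $m\ge3$ the two halves of a cube have the same second moments. We show that every switch of moderate size has this defect.

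For $\rho>0$ and $m\ge 1$, define

$$\Delta(d,\rho)=\mathbb E\big(d-\mathrm{Poisson}(\rho)\big)_+,\qquad \beta_m=\max\Big\{\frac1{2\Delta(d,p/m)},\ \frac{p/m-d}{2}\Big\}.$$

The sequence $\beta_m$ is nonincreasing. For $\rho>d$, the Poisson lower tail bound gives $\Delta(d,\rho)\le d\,e^{-(\rho-d)^2/(2\rho)}$. Hence

$$\beta_m\ge\frac1{2d}\exp\Big(\frac{(p-md)^2}{2mp}\Big)\qquad\text{whenever }p>md.\tag{3.1}$$

**Theorem 3.1 (Moment rigidity).** *For almost every $L$, the following holds for all $m\ge1$ and $b<\beta_m$. Every $b$-switch satisfies*

$$\sum_{t=1}^b\xi_t^{\otimes r}=\sum_{t=1}^b\eta_t^{\otimes r},\qquad r=1,\dots,m.$$

The proof views a switch with prescribed column permutations as a linear map $\mathbb R^d\to\mathbb R^{2b}$ that sends $p$ generic vectors into $p$ fixed subspaces. We find a subspace of $\mathbb R^{2b}$, depending only on the permutations, on which the moment difference vanishes. We then impose the $p$ constraints at random times and track the dimension of the space of maps modulo this subspace. That dimension obeys a Poisson differential inequality and ends below one, so it is zero.

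### 3.2 Gaussian alternatives

Suppose the $\epsilon_t$ are i.i.d. $\mathcal N(0,\Sigma)$. Call $\Sigma$ an *identifiable violation* if there is no diagonal matrix $D$ with $x^\top\Sigma x=x^\top Dx$ for all $x\in V$. For almost every $L$, such $\Sigma$ exist if and only if $\binom{d+1}2>p$.

Let $b^*(L,\Sigma)$ be the smallest $b$ for which, for some $I$, an exact test has power different from $\alpha$. By Theorem 2.2, it is the smallest size of a $b$-switch with

$$\sum_t\xi_t^\top\Sigma\xi_t\ne\sum_t\eta_t^\top\Sigma\eta_t.\tag{3.2}$$

Diagonal forms take the same value on both halves of a switch, so $b^*=\infty$ unless $\Sigma$ is an identifiable violation. Once $b\ge b^*$, Eq. (2.1) shows that a switch test with $s=0$ is consistent as $I\to\infty$.

**Theorem 3.2.** *For almost every $L$ and every identifiable violation $\Sigma$:*

*(a) If $p\ge2k+2$, then $b^*=2$, and a mosaic test with two tiles per batch is consistent.*

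*(b) If $p\le2k+1$, then $b^*\ge\max\{3,\beta_2\}$. In particular, if $p<2k$, then*

$$b^*\ge\max\Big\{\frac{1}{2d}\exp\Big(\frac{(2k-p)^2}{4p}\Big),\ \frac{2k-p}4\Big\}.$$

*(c) In all cases, $b^*\le(\lceil2p/d\rceil+1)^{p+1}$.*

*Consequently, if $k/p\to\kappa\in(1/2,1)$, then $\log b^*=\Theta(p)$, uniformly in $\Sigma$.*

**Remark.** Characteristic functions multiply. So for $b<b^*$, exact tests remain powerless when independent noise from any null distribution, however heavy-tailed, is added to the Gaussian term.

For the example in Section 1.2, let $N\sim\mathrm{Poisson}(500)$. Stirling's bound gives $\mathbb P(N=400)<4.4\times10^{-7}$. Then $\Delta(400,500)\le\mathbb P(N=400)\sum_{i\ge1}i\,(0.8)^i<9\times10^{-6}$, so $\beta_2>50{,}000$.

### 3.3 Non-Gaussian missing factors

Now suppose that

$$\epsilon_t=\gamma_t+\theta Z_tv.$$

Here the $\gamma_t$ are i.i.d. $\mathcal N(0,I_p)$ and $v\in\mathbb R^p$ is a missing exposure. The $Z_t$ are i.i.d., bounded, centered and independent of the $\gamma_t$. We let $I\to\infty$ and $\theta=\theta_I\to0$, with everything else fixed.

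**Theorem 3.3.** *Let $d\ge2$, $m=\lceil p/(d-1)\rceil$ and $2^{m-1}\le b<\beta_{m-1}$. For almost every $L$:*

*(a) If $I\theta^{2m}\to0$, the power of every sequence of exact tests tends to $\alpha$.*

*(b) If $I\theta^{2m}\to\infty$ and the $m$th cumulant of $Z_t$ is nonzero, then for almost every $v$ the cube switch test with phase $m\pi/2$ has power tending to one.*

The test in (b) uses neither $v$ nor the law of $Z_t$. If $k/p\to\kappa<1$ and $1/(1-\kappa)$ is not an integer, then eventually $m=\lceil1/(1-\kappa)\rceil$, and Eq. (3.1) gives $\beta_{m-1}\ge e^{cp}$ for some $c=c(\kappa)>0$. For large $p$, the picture is therefore as follows.

| $\kappa$ | Batch size for Gaussian violations | Batch size of the cube | Detection boundary for $\theta$ when $2^{m-1}\le b<e^{cp}$ |
|---|---|---|---|
| $(0,1/2)$ | $2$ | $2$ | $I^{-1/4}$ |
| $(1/2,2/3)$ | $e^{\Theta(p)}$ | $4$ | $I^{-1/6}$ |
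| $(2/3,3/4)$ | $e^{\Theta(p)}$ | $8$ | $I^{-1/8}$ |

## 4 Extension: exposures that change with every observation

When $L_t$ changes at every step, Spector et al. (2024) regress on the augmented matrix $[L_1\ L_2]$ in each pair of times. For generic exposures, their test then needs $p\ge4k+2$. About half as many assets suffice, and with fewer, long batches no longer help.

**Proposition 4.1.** *For almost every $(L_1,\dots,L_T)$:*

*(a) If $p\ge2k+2$ and $b=2$, then for almost every $v$ and every diagonal $D\succeq0$, some exact test has power above $\alpha$ against i.i.d. $\mathcal N(0,D+vv^\top)$ residuals.*

*(b) If $p\le2k-2$, then for every $b$, every exact test has power $\alpha$ against every alternative.*

## 5 Discussion

For generic exposures, the restriction $p>2k$ is shared by every exact test that detects Gaussian dependence with subexponential batches, up to lower-order terms in $p$. The empirical application of Spector et al. (2024) lies well inside this range. The barrier matters for narrow sectors and large factor libraries. Several questions remain.

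- **Structured exposures.** Our lower bounds hold for almost every $L$. They say nothing about a specified matrix, such as one made of industry indicators or small integers, which may admit short switches.
- **Sharp constants.** The exponents in Theorem 3.2(b) and (c) do not match. We also do not know the order of $\log b^*$ when $1\ll 2k-p\ll p$.
- **Near-exactness.** It would be useful to know how power grows when the null rejection probability may range over $[\alpha-\delta,\alpha]$.

## References

Belmans, P., Damiolini, C., Franzen, H., Hoskins, V., Makarova, S. and Tajakka, T. (2022). Projectivity and effective global generation of determinantal line bundles on quiver moduli. arXiv:2210.00033.

Bianchi, G. and Longinetti, M. (1990). Reconstructing plane sets from projections. *Discrete Comput. Geom.* 5.

Bonhomme, S. and Robin, J.-M. (2009). Consistent noisy independent component analysis. *J. Econometrics* 149.

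Crawley-Boevey, W. (1996). On homomorphisms from a fixed representation to a general representation of a quiver. *Trans. Amer. Math. Soc.* 348.

Derksen, H. and Makam, V. (2017). Polynomial degree bounds for matrix semi-invariants. *Adv. Math.* 310.

Drton, M., Sturmfels, B. and Sullivant, S. (2007). Algebraic factor analysis: tetrads, pentads and beyond. *Probab. Theory Related Fields* 138.

Dym, N., Wellershoff, M., Tsoukanis, E., Levy, D. and Balan, R. (2025). Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.

Faltings, G. and Wüstholz, G. (1994). Diophantine approximations on projective spaces. *Invent. Math.* 116.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Ann. Statist.* 52.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley.

Kempf, G. (1978). Instability in invariant theory. *Ann. of Math.* 108.

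Laczkovich, M. and Révész, Sz. (1989). Periodic decompositions of continuous functions. *Acta Math. Hungar.* 54.

Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2.

Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. *Ann. Math. Statist.* 20.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108.

Lester, C. G. and Sørensen, R. H. (2026). How many sorted projections determine any $n$ points in $\mathbb R^k$? arXiv:2611.06470.

Li, Z., Zhou, H. and Zhang, Z. (2026). Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734.

Matoušek, J., Přívětivý, A. and Škovroň, P. (2008). How many points can be reconstructed from $k$ projections? *SIAM J. Discrete Math.* 22.

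Spector, A., Barber, R. F. and Candès, E. (2025). Mosaic inference on panel data. arXiv:2506.03599.

Spector, A., Barber, R. F., Hastie, T., Kahn, R. N. and Candès, E. (2024). The mosaic permutation test: an exact and nonparametric goodness-of-fit test for factor models. arXiv:2404.15017.

Totaro, B. (1996). Tensor products in $p$-adic Hodge theory. *Duke Math. J.* 83.

Wen, K., Wang, T. and Wang, Y. (2025). Residual permutation test for regression coefficient testing. *Ann. Statist.* 53.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.1 and Theorem 2.2

**Proof of Lemma 2.1.** Every null law of $\epsilon$ is $\mathcal G$-invariant, so the two conditions imply exactness.

For the converse, fix $y$ and positive weights $w_{sj}$. Independently for each $(t,j)$, set $\epsilon_{tj}=y_{sj}$, where $s$ is drawn from the batch of $t$ with probability proportional to $w_{sj}$. This is a null of the stated kind, and $\mathbb P(\epsilon=y)>0$.

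Given $z\in\mathbf V^\perp$, compare zero factor returns with factor returns that add $z$ to the data on the event $\{\epsilon=y\}$ only. Both give rejection probability $\alpha$, so $\phi(y+z)=\phi(y)$.

After clearing denominators, $\mathbb E[\phi(\epsilon)-\alpha]$ is a polynomial in $w$ that vanishes for all positive $w$. Its coefficient of $\prod_{s,j}w_{sj}$ is $\sum_g(\phi(gy)-\alpha)$, which is therefore zero. ∎

The next lemma uses an averaging device familiar from periodic decompositions (Laczkovich and Révész, 1989).

**Lemma A.1.** *Let $V_1,\dots,V_n$ be subspaces of a Euclidean space. Let $\psi_i$ be bounded Borel functions, with $\psi_i$ invariant under translations by $V_i^\perp$ and $\sum_i\psi_i\equiv0$. Let $Q_i$ be finite signed measures with $\hat Q_i=\hat Q_l$ on $V_i\cap V_l$ for all $i,l$. Then $\sum_i\int\psi_i\,dQ_i=0$.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Let $M_\sigma\psi(y)=\mathbb E\psi(y+\sigma W)$, where $W$ is standard Gaussian on $V_n^\perp$. Since $M_\sigma\psi_n=\psi_n$, we have $\sum_{i<n}M_\sigma\psi_i=-\psi_n$. The functions $\psi_i-M_\sigma\psi_i$, $i<n$, thus satisfy the hypotheses for $n-1$. It follows that

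$$\sum_{i\le n}\int\psi_i\,dQ_i=\sum_{i<n}\int M_\sigma\psi_i\,d(Q_i-Q_n).$$

Fix $i<n$, and let $\Pi$ be the orthogonal projection onto $V_i\cap V_n$. Then $y-\Pi y\in V_i^\perp+V_n^\perp$. The function $M_\sigma\psi_i$ is invariant under $V_i^\perp$. A fixed translation in $V_n^\perp$ changes the law of $\sigma W$ by $o(1)$ in total variation as $\sigma\to\infty$. Hence $M_\sigma\psi_i(y)-M_\sigma\psi_i(\Pi y)\to0$ for each $y$.

The images of $Q_i$ and $Q_n$ under $\Pi$ agree, because their Fourier transforms do. By dominated convergence, each term on the right tends to zero. ∎

**Proof of Theorem 2.2.** For a switch, any phase $s$ and small $c>0$, the test
$$\alpha+c\big[\cos(\langle\xi,y\rangle+s)-\cos(\langle\eta,y\rangle+s)\big]$$
satisfies the conditions of Lemma 2.1. This gives the "only if" direction.

Conversely, let $\phi$ be exact. For $g\in\mathcal G$, put $\psi_g(y)=\phi(gy)-\alpha$ and $V_g=g^{-1}\mathbf V$, and let $Q_g$ be the image of $Q$ under $g^{-1}$. Then $\hat Q_g(\zeta)=\hat Q(g\zeta)$. If $\zeta\in V_g\cap V_h$, then $(g\zeta,h\zeta)$ is a switch, so $\hat Q_g(\zeta)=\hat Q_h(\zeta)$. Lemmas 2.1 and A.1 give

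$$0=\sum_g\int\psi_g\,dQ_g=|\mathcal G|\int(\phi-\alpha)\,dQ.\qquad∎$$

### A.2 Two lemmas from linear algebra

**Lemma A.2.** *Let $C_1,\dots,C_p$ be linear maps defined on an $n$-dimensional real space $H$, and let $\rho>0$. Suppose that $\sum_j\dim C_j(R)\ge\rho\dim R$ for every subspace $R\subset H$. Then for almost every $a_1,\dots,a_p\in\mathbb R^d$, the space*

$$\mathcal K=\{F:\mathbb R^d\to H\text{ linear}:\ C_jFa_j=0\text{ for all }j\}$$

*satisfies (i) $\dim\mathcal K\le n\Delta(d,\rho)$, and (ii) $\mathcal K=0$ if $\rho\ge d+n$.*

*Proof.* **Step 1: a one-step inequality.** For $S\subset[p]$ and $e\ge0$, let $\mathcal K_S$ be the space of linear maps $F:\mathbb R^e\to H$ with $C_jFa_j=0$ for $j\in S$, where now $a_j\in\mathbb R^e$. It is the kernel of a matrix with polynomial entries, so its dimension takes one value $f(S,e)$ for almost every choice of the $a_j$. We have $f(S,0)=0$ and $f(\emptyset,e)=ne$.

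Let $e\ge1$, and take independent standard Gaussian vectors $a_0,a_1,\dots,a_p\in\mathbb R^e$. The following statements hold almost surely. Put $R=\{Fa_0:F\in\mathcal K_S\}$. Maps with $Fa_0=0$ are maps on $a_0^\perp$, and the projections of $a_1,\dots,a_p$ onto $a_0^\perp$ are again independent standard Gaussians. Hence

$$\dim R=f(S,e)-f(S,e-1).$$

For any $j\in[p]$, we may impose constraint $j$ on $\mathcal K_{S\setminus j}$ using $a_0$ in place of $a_j$. Since $\mathcal K_{S\setminus j}\supset\mathcal K_S$,

$$f(S\setminus j,e)-f(S\cup j,e)=\dim\{C_jFa_0:F\in\mathcal K_{S\setminus j}\}\ge\dim C_j(R).$$

Summing over $j$ gives

$$\sum_{j=1}^p\big[f(S\setminus j,e)-f(S\cup j,e)\big]\ge\rho\big[f(S,e)-f(S,e-1)\big].\tag{A.1}$$

**Step 2: comparison with a Poisson process.** Let $S_\tau$ contain each $j$ independently with probability $\tau\in[0,1]$, and put $f_e(\tau)=\mathbb Ef(S_\tau,e)$. Differentiating in each inclusion probability shows that $-f_e'(\tau)$ is the expectation of the left side of (A.1) at $S=S_\tau$. Thus $f_e'\le-\rho(f_e-f_{e-1})$.

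The functions $h_e(\tau)=n\,\mathbb E(e-\mathrm{Poisson}(\rho\tau))_+$ satisfy the same relation with equality. Also $h_0=f_0=0$ and $h_e(0)=f_e(0)$. By induction on $e$,

$$\frac{\mathrm d}{\mathrm d\tau}\big[\exp(\rho\tau)(f_e-h_e)\big]\le\rho\exp(\rho\tau)(f_{e-1}-h_{e-1})\le0,$$

so $f_e\le h_e$. Taking $e=d$ and $\tau=1$ proves (i).

**Step 3: a dimension count.** The maps $F$ of rank $r\ge1$ form a set of dimension $r(d+n-r)$. Each imposes $\sum_j\dim C_j(\operatorname{im}F)\ge\rho r$ independent linear conditions on $(a_1,\dots,a_p)$. If $\rho\ge d+n$, the tuples admitting a nonzero $F$ therefore form a semialgebraic set of dimension less than $pd$. This proves (ii). ∎

**Lemma A.3.** *Let $P\neq0$ be a homogeneous polynomial of degree $m\ge1$ on a finite-dimensional real space $R$. Suppose $P$ vanishes on subspaces $R_1,\dots,R_p$, with annihilators $U_j\subset R^*$. Then some nonzero subspace $W\subset R^*$ satisfies $\sum_j\dim(W\cap U_j)\ge(p/m)\dim W$.*

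*Proof.* Given a basis $x=(x_1,\dots,x_n)$ of $R^*$, call $w\in\mathbb R^n$ *admissible for $x$* if $\langle w,\mu\rangle\ge1$ for every monomial $x^\mu$ occurring in $P$. The admissible vectors form a closed convex set containing $\mathbf 1/m$, and only finitely many such sets arise.

Choose an admissible pair $(x,w)$ minimizing $\|w\|$. Then $w\ne0$. Also $w\ge0$, because its positive part is admissible. By convexity, whenever $w$ and $u$ are admissible for a common basis,

$$\langle w,u\rangle\ge\|w\|^2.\tag{A.2}$$

Since $P$ is homogeneous, $u=2w-\mathbf 1/m$ is admissible for $x$. So (A.2) gives $\sum_iw_i\le m\|w\|^2$.

For $s\in\mathbb R$, let $W_s=\operatorname{span}\{x_i:w_i>s\}$. Fix $j$, and choose a basis $x'$ adapted to both this flag and $U_j$. That is, $W_s=\operatorname{span}\{x_i':w_i>s\}$ for all $s$, and $U_j=\operatorname{span}\{x_i':i\in S\}$ for some $S\subset[n]$.

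Each $x_i$ is a combination of vectors $x_l'$ with $w_l\ge w_i$, so $w$ is admissible for $x'$. Since $P$ vanishes on $R_j$, each of its monomials in $x'$ involves a variable indexed by $S$. So the indicator of $S$ is also admissible for $x'$, and (A.2) gives

$$\|w\|^2\le\sum_{i\in S}w_i=\int_0^\infty\dim(W_s\cap U_j)\,ds.$$

Summing over $j$,

$$\int_0^\infty\sum_j\dim(W_s\cap U_j)\,ds\ge p\|w\|^2\ge\frac pm\sum_iw_i=\frac pm\int_0^\infty\dim W_s\,ds.$$

Hence $W=W_s$ works for some $0\le s<\max_iw_i$. ∎

### A.3 Proof of Theorem 3.1

Write $V$ as the column space of $A\in\mathbb R^{p\times d}$, with rows $a_1,\dots,a_p$. A standard Gaussian $A$ and a standard Gaussian $L$ both give a uniformly distributed $V$, so it suffices to treat almost every $A$. Since $\beta_m$ is nonincreasing, it suffices to treat $r=m$. There are countably many choices of $m$, $b$ and the $b\times b$ permutation matrices $\pi_j$ with $\eta_{\cdot,j}=\pi_j\xi_{\cdot,j}$, so we may fix these too. Put $\rho=p/m$.

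**Step 1: switches as linear maps.** Let $H=\mathbb R^b\times\mathbb R^b$ and $H_j=\{(u,\pi_ju):u\in\mathbb R^b\}$. The matrix obtained by stacking $\xi$ on $\eta$ equals $FA^\top$ for some $F:\mathbb R^d\to H$. The switch condition says that $Fa_j\in H_j$ for all $j$. The polynomial

$$P(u,u')=\sum_tu_t^m-\sum_t(u_t')^m$$

vanishes on every $H_j$. Moreover, $P(FA^\top y)=\sum_t\langle\xi_t,y\rangle^m-\sum_t\langle\eta_t,y\rangle^m$ for $y\in\mathbb R^p$. It thus suffices to show that $P$ vanishes on $\operatorname{im}F$.

**Step 2: an extremal subspace.** For a subspace $R\subset H$, put $c(R)=\sum_j\dim(R+H_j)$. Among the minimizers of $c(R)-\rho\dim R$, choose one of smallest dimension and call it $R$. It does not depend on $A$.

**Step 3: the image of $F$ lies in $R$.** Let $C_j:H/R\to H/(R+H_j)$ be the quotient map. For $R'\supset R$, minimality gives

$$\sum_j\dim C_j(R'/R)=c(R')-c(R)\ge\rho\dim(R'/R).$$

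So Lemma A.2 applies to $H/R$, whose dimension $n$ is at most $2b$. Because $b<\beta_m$, either $n\Delta(d,\rho)<1$ or $\rho\ge d+n$. In both cases $\mathcal K=0$ for almost every $A$. The composition of $F$ with $H\to H/R$ belongs to $\mathcal K$, so $\operatorname{im}F\subset R$.

**Step 4: $P$ vanishes on $R$.** Let $U_j\subset R^*$ be the annihilator of $R\cap H_j$. Any nonzero $W\subset R^*$ is the annihilator of a proper subspace $R'\subsetneq R$, and

$$\dim(W\cap U_j)=\dim R-\dim\big(R'+(R\cap H_j)\big)=\dim(R+H_j)-\dim(R'+H_j).$$

Since $R'$ is not a minimizer,
$$\sum_j\dim(W\cap U_j)=c(R)-c(R')<\rho\dim W.$$
By Lemma A.3, the restriction of $P$ to $R$ is zero. ∎

### A.4 Proof of Theorem 3.2

We may assume that any $k$ rows of $L$ are linearly independent. Then nonzero vectors of $V$ have at least $k+1$ nonzero entries. Each set of $k+1$ assets supports exactly one such vector up to scale, which we call a *circuit*.

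**Part (a).** *Step 1: some $x,y\in V$ with disjoint supports have $x^\top\Sigma y\neq0$.* Suppose not, and fix an asset $j$. For a $k$-subset $C\subset[p]\setminus j$, let $x_C$ be the circuit on $C\cup j$ whose $j$th entry is $1$. If $C$ and $C''$ are both disjoint from $C'$, then $x_C-x_{C''}$ and $x_{C'}$ have disjoint supports. Hence $x_C^\top\Sigma x_{C'}=x_{C''}^\top\Sigma x_{C'}$.

The Kneser graph, which joins disjoint $k$-subsets of $[p]\setminus j$, is connected because $p-1\ge2k+1$. So $x_C^\top\Sigma x_{C'}$ takes a single value $D_j$ on all disjoint pairs. Put $\Sigma'=\Sigma-\operatorname{diag}(D_1,\dots,D_p)$. Then $x^\top\Sigma'y=0$ for any two circuits whose supports share at most one asset.

Given a circuit $y$, choose a $k$-set $C$ outside its support. The circuits on $C\cup j$, for $j\notin C$, form a basis of $V$, and each shares at most one asset with $y$. Hence $x^\top\Sigma'y=0$ for all $x\in V$. Circuits span $V$, so $\Sigma'$ vanishes on $V\times V$. This contradicts identifiability.

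*Step 2: the test.* Choose the sign of $x$ so that $x^\top\Sigma y>0$. Tile each pair of times using the support of $x$ and its complement. The mosaic residuals $\hat\epsilon$, computed by OLS within each tile, satisfy $x^\top\hat\epsilon_t=x^\top\epsilon_t$ and $y^\top\hat\epsilon_t=y^\top\epsilon_t$. Use the statistic

$$\frac1I\sum_{i=1}^I\big[x^\top(\hat\epsilon_{2i}-\hat\epsilon_{2i-1})\big]\big[y^\top(\hat\epsilon_{2i}-\hat\epsilon_{2i-1})\big].$$

It converges to $2x^\top\Sigma y>0$. Permuting within tiles multiplies the summands by independent random signs, so each permuted copy converges to $0$. With a fixed number of copies, at least $1/\alpha$, the test is consistent. For $b=1$ every switch has $\xi=\eta$, so $b^*=2$.

**Part (b).** Theorem 3.1 and (3.2) give $b^*\ge\beta_2$. The displayed bound follows from (3.1) and $p-2d=2k-p$.

For a $2$-switch, let $G$ be the set of swapped columns. Then $\xi_1-\eta_1\in V$ is supported on $G$, and $\xi_1-\eta_2\in V$ is supported on its complement. One of these sets has at most $k$ elements, so one of the two vectors is zero. Since $\xi_1+\xi_2=\eta_1+\eta_2$, the rows of $\xi$ and $\eta$ agree up to order. Thus $b^*\ge3$.

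**Part (c).** *Step 1: a determinant that detects $\Sigma$.* Identifiability says that $\Gamma=A^\top\Sigma A$ is not in the span of the matrices $a_ja_j^\top$. Equivalently, $\langle M,\Gamma\rangle\ne0$ for some $M$ in

$$\mathcal M=\{M\text{ symmetric}:a_j^\top Ma_j=0\text{ for all }j\in[p]\}.$$

Distinct monomials are linearly independent functions, so any $n$ of them give an invertible matrix when evaluated at almost any $n$ points. In particular, for almost every $A$, $\mathcal M\neq0$ forces $\binom{d+1}2>p$.

List the pairs $(i,l)$ with $1\le i\le l\le d$ lexicographically, and let $\mathcal B_0$ consist of the first $p$. For $q\le d$, the first $q$ values of $i$ account for at least $qd/2$ pairs. So $\mathcal B_0$ uses at most $\lceil2p/d\rceil$ values of $i$.

For each set $\mathcal B$ obtained by adding one pair to $\mathcal B_0$, define a quadratic form in $a_0\in\mathbb R^d$ by

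$$a_0^\top M_{\mathcal B}\,a_0=\det\big[a_{ji}a_{jl}\big]_{0\le j\le p,\ (i,l)\in\mathcal B}.$$

It vanishes at $a_1,\dots,a_p$. Outside $\mathcal B_0$ it involves only the added monomial, whose coefficient is nonzero. An element of $\mathcal M$ is determined by its coefficients outside $\mathcal B_0$, so the $M_{\mathcal B}$ form a basis of $\mathcal M$. Fix $\mathcal B$ with $\langle M_{\mathcal B},\Gamma\rangle\ne0$. Let $J$ be the set of first indices used by $\mathcal B$, so $|J|\le\lceil2p/d\rceil+1$.

*Step 2: expanding the determinant into a switch.* For each map $c:\{0,\dots,p\}\to J$, define $x_c,y_c\in\mathbb R^d$ through the following linear functions of $a_0$:

$$\langle x_c,a_0\rangle=\det\big[\mathbb I(c(j)=i)\,a_{jl}\big]_{0\le j\le p,\ (i,l)\in\mathcal B},\qquad\langle y_c,a_0\rangle=\prod_{j=0}^pa_{j,c(j)}.$$

Multilinearity of the determinant in its rows gives

$$a_0^\top M_{\mathcal B}\,a_0=\sum_c\langle x_c,a_0\rangle\langle y_c,a_0\rangle.\tag{A.3}$$

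Index the rows of $\xi$ and $\eta$ by $c$, and set $\xi_c=A(y_c+x_c)$ and $\eta_c=A(y_c-x_c)$.

Fix an asset $j$, and let $c'$ be $c$ with its values at $0$ and $j$ exchanged. When $a_0=a_j$, replacing $c$ by $c'$ exchanges two rows of the determinant and leaves the product unchanged. Therefore

$$\langle x_{c'},a_j\rangle=-\langle x_c,a_j\rangle,\qquad\langle y_{c'},a_j\rangle=\langle y_c,a_j\rangle.$$

That is, $\eta_{c,j}=\xi_{c',j}$. Since $c\mapsto c'$ is a bijection, $(\xi,\eta)$ is a switch of size $|J|^{p+1}$. By (A.3),

$$\sum_c\xi_c^\top\Sigma\xi_c-\sum_c\eta_c^\top\Sigma\eta_c=4\sum_cx_c^\top\Gamma y_c=4\langle M_{\mathcal B},\Gamma\rangle\ne0.\qquad∎$$

### A.5 Proof of Theorem 3.3

Let $Q_\theta$ be the law of one batch of residuals. Let $\mathbf Z\in\mathbb R^{b\times p}$ have rows $Z_tv$, and choose $K$ with $\|\mathbf Z\|^2\le K$. If $c_r$ denotes the $r$th cumulant of $Z_t$, then

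$$\text{the $r$th cumulant of }\langle\xi,\mathbf Z\rangle\text{ is }c_r\sum_t\langle\xi_t,v\rangle^r.\tag{A.4}$$

**Part (a).** *Step 1: a signed measure that no exact test detects.* Expand the likelihood ratio in Hermite polynomials:

$$\ell(y)=\frac{dQ_\theta}{dQ_0}(y)=\mathbb E\exp\Big(\theta\langle\mathbf Z,y\rangle-\frac{\theta^2\|\mathbf Z\|^2}2\Big)=\sum_{r\ge0}\theta^rh_r(y).$$

The $h_r$ are orthogonal in $L^2(Q_0)$, and $h_0=1$. With $\mathbf Z'$ an independent copy of $\mathbf Z$,

$$\int h_r^2\,dQ_0=\frac{\mathbb E\langle\mathbf Z,\mathbf Z'\rangle^r}{r!}\le\frac{K^r}{r!}.$$

Put $\tilde\ell=\sum_{r<m}\theta^rh_r$ and $d\tilde Q=\tilde\ell\,dQ_0$. This signed measure has total mass one, and

$$\widehat{\tilde Q}(\xi)=e^{-\|\xi\|^2/2}\sum_{r<m}\frac{(\mathrm i\theta)^r}{r!}\,\mathbb E\langle\xi,\mathbf Z\rangle^r.$$

For any $b$-switch, $\|\xi\|=\|\eta\|$. By Theorem 3.1 and (A.4), $\langle\xi,\mathbf Z\rangle$ and $\langle\eta,\mathbf Z\rangle$ have the same first $m-1$ cumulants, and hence the same first $m-1$ moments. So the Fourier transform of $\tilde Q^{\otimes I}$ agrees on both halves of every switch. Theorem 2.2 gives $\int\phi\,d\tilde Q^{\otimes I}=\alpha$ for every exact $\phi$.

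*Step 2: this measure is close to the alternative.* Since $\mathbb E\mathbf Z=0$, Jensen's inequality gives $\ell\ge e^{-K\theta^2/2}$. Thus

$$\chi^2:=\int(\tilde\ell/\ell-1)^2\,dQ_\theta\le e^{K\theta^2/2}\sum_{r\ge m}\frac{(K\theta^2)^r}{r!}=O(\theta^{2m}).$$

By the Cauchy–Schwarz inequality and independence across batches,

$$\Big|\int\phi\,dQ_\theta^{\otimes I}-\alpha\Big|\le\sqrt{(1+\chi^2)^I-1}\to0.$$

**Part (b).** For the cube switch, inclusion–exclusion gives

$$\sum_t\langle\xi_t,v\rangle^r-\sum_t\langle\eta_t,v\rangle^r=\begin{cases}0,&1\le r<m,\\(-1)^m\,m!\prod_{l=1}^m\langle u_l,v\rangle,&r=m.\end{cases}$$

Expanding the log characteristic functions using (A.4),

$$\hat Q_\theta(\xi)-\hat Q_\theta(\eta)=e^{-\|\xi\|^2/2}(-\mathrm i\theta)^mc_m\prod_l\langle u_l,v\rangle+O(|\theta|^{m+1}).$$

The product is nonzero for almost every $v$. By (2.1) with $s=m\pi/2$, the $I$ independent coins have a common bias of order $|\theta|^m$. The binomial test is therefore consistent when $I\theta^{2m}\to\infty$. ∎

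### A.6 Proof of Proposition 4.1

**Part (a).** Let $V_t=\ker L_t^\top$. Almost everywhere, $V_1+V_2=\mathbb R^p$ and $\dim(V_1\cap V_2)=p-2k\ge2$. Choose a nonzero $u\in V_1\cap V_2$ whose first entry is zero. Choose $w\in V_1$ and $w'\in V_2$ with $w-w'=e_1$, the first coordinate vector.

In the first batch, let $\xi$ have rows $(w+u,\,w'-u)$ and $\eta$ have rows $(w-u,\,w'+u)$. Set all other rows to zero. The first columns agree and the other columns are swapped, so this is a switch. For $\Sigma=D+vv^\top$, the two sides of (3.2) differ by $4u^\top\Sigma e_1=4\langle u,v\rangle v_1$. This is nonzero for almost every $v$. The cosine test in the proof of Theorem 2.2, with a suitable phase, then has power above $\alpha$.

**Part (b).** By Theorem 2.2, it suffices to show that every switch has $\xi=\eta$. Otherwise, discard the rows with $\xi_t=\eta_t$. On the remaining rows, we still have $\eta_{tj}=\xi_{\pi_j(t),j}$ for some permutations $\pi_j$.

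Suppose $\xi_t$ and $\eta_t$ are linearly independent in $n_2$ of these rows. In each of the other $n_1$ rows, $\lambda_t\xi_t=\mu_t\eta_t$ for some ratio $[\lambda_t:\mu_t]\neq[1:1]$. Fix the permutations and the type of each row, for which there are finitely many choices.

Given the $n_1$ ratios, each column of $\xi$ satisfies $n_1$ nontrivial linear equations, and each unknown appears in at most two of them. Every equation involves an unknown from any fixed column basis of this system, so its rank is at least $n_1/2$. Up to scale, the possible $\xi$ therefore form a semialgebraic set of dimension at most

$$n_1+p\,(n_2+n_1/2)-1<k(2n_2+n_1),$$

where we used $p\le2k-2$. Each such $\xi$ imposes $k(2n_2+n_1)$ independent linear conditions on the exposures. The exposures admitting one thus form a null set. ∎
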